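# Fourier Features That Match the Truncated SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier features with learned spectral samples and weights can approximate a shift-invariant kernel much better than random ones. How many are needed to be *as accurate as the best rank-m approximation*? We show that the answer is governed by the additive structure of the data. Let $T$ be the tripling constant of the input distribution, which is $|X+X-X|/|X|$ for a set $X$. For every shift-invariant kernel and every $m$, there are $O(T^2m)$ Fourier features with nonnegative weights whose Frobenius error is at most that of the rank-$m$ truncated SVD. There is no approximation factor, additive error or logarithm, and the hidden constant is absolute. The result covers all finite datasets and all bounded densities with compact support. The order $T^2m$ is optimal in the worst case, already for the Gaussian kernel on the line. Moreover, on *every* finite set in $\mathbb R^d$, some kernel forces an overhead of $\Omega(T^{1/3}/d)$. Finally, for unrestricted data with eigenvalue decay $i^{-a}$, the minimax squared error of $r$ Fourier features is $r^{-a}$ up to logarithms, against $r^{1-2a}$ for the SVD.

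## Introduction

Large kernel machines are usually trained through a compact feature map. Low-rank methods such as Nyström approximation (Williams and Seeger 2001) adapt to the data and aim at the accuracy of the truncated SVD. Random Fourier features (Rahimi and Recht 2008) are explicit and preserve shift invariance, but their squared error decays only like $1/r$ in the number $r$ of spectral samples.

Li et al. (2019) brought the two families closer by learning the spectral samples and their weights from data. They asked how few samples suffice on a given input, bounded the cost of fitting the kernel on landmarks only, and left the theoretical relation to low-rank decomposition for future work. Their bounds do not say how small the optimized loss can be.

Several lines of work bear on this question. Leverage score sampling (Bach 2017; Avron et al. 2017) captures the leading eigenspace with few features, but its guarantees allow a multiplicative error on the leading eigenvalues, which can dwarf the SVD error. Gaussian quadrature converges quickly for smooth kernels (Dao, De Sa, and Ré 2017). Cloninger, Le Gia, and Mhaskar (2026) analyze rules that integrate all products from an $m$-dimensional space, which in general imposes order $m^2$ conditions. Agrawal et al. (2019) compress a pool of random features greedily, without a comparison to the SVD. Optimal bounds for positive kernel quadrature are now known (Neumayer, Schäfer, and Ullrich 2026, improving on Hayakawa, Oberhauser, and Lyons 2022). Applied here, they involve the kernel's spectrum on *differences* of data points, rather than on the data.

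The closest result is that of Kapralov et al. (2023), for equally spaced points on a line. They approximate a positive semidefinite Toeplitz matrix by a Toeplitz matrix of rank $\widetilde O(m\log(1/\delta)/\epsilon)$. The error is $1+\epsilon$ times the best rank-$m$ error, plus $\delta$ times the norm of the matrix. They ask whether the additive term can be removed.

In this paper we compare Fourier features with the SVD on arbitrary datasets. The main obstacle is that changing the spectral measure perturbs the block coupling the leading eigenvectors to all the others, and this block has far more than $O(m)$ entries. We show that when sums of data points coincide often, $O(m)$ linear conditions control the whole block.

Our contributions are: (1) A deterministic selection of $O(T^2m)$ features that is at least as accurate as the rank-$m$ SVD. The case $T<3$ answers the question of Kapralov et al. (2) A matching $\Omega(T^2m)$ lower bound. (3) A converse for every finite set, so that in fixed dimension the overhead is bounded exactly when $T$ is bounded. (4) The minimax exponent for unrestricted data.

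## Fourier Features and Low-Rank Decomposition

### Two Approximation Errors

Let $k:\mathbb R^d\to\mathbb R$ be continuous and positive definite with $k(0)=1$. Then $k(t)=\int\chi_w(t)\,d\mu(w)$ for a probability measure $\mu$, where $\chi_w(t)=e^{iw^\top t}$. An *$r$-term approximation* and its loss under an input distribution $P$ are
$$f(t)=\sum_{j=1}^r p_j\cos(w_j^\top t),\qquad L(f)=\mathbb E_{x,y\sim P}\big(f(x-y)-k(x-y)\big)^2 .$$
This is the objective of Li et al. (2019). When $p_j\ge0$, the function $f$ is the kernel of the $2r$ features $\sqrt{p_j}\cos(w_j^\top x)$ and $\sqrt{p_j}\sin(w_j^\top x)$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel operator $K$ on $L^2(P)$. The least loss of any rank-$m$ kernel, shift-invariant or not, is
$$\eta_m^2=\sum_{i>m}\lambda_i^2 .$$
For the empirical distribution of $N$ points, $N^2L(f)$ and $N^2\eta_m^2$ are the squared Frobenius errors of the feature map and of the truncated SVD.

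### The Tripling Constant

Write $X+X-X=\{x+y-z:x,y,z\in X\}$. If $P$ has finite support $X$ and largest mass $h$, define
$$T=h\,|X+X-X| .$$
If $P$ has a density with essential supremum $h$ and compact support $X$, use the same formula with volume in place of cardinality. In both cases $T\ge1$.

The uniform distribution on a box, a rectangular grid or a symmetric convex body has $T\le3^d$. Any density that is at most $c$ times the uniform density on a box has $T\le c3^d$, however irregular it is.

We use two standard facts about finite nonempty subsets of an abelian group (Tao and Vu 2006). Ruzsa's triangle inequality states that $|A-B||C|\le|A-C||B-C|$. The Plünnecke–Ruzsa inequality states that $|A+B|\le D|A|$ implies $|iB-jB|\le D^{i+j}|A|$, where $iB$ is the $i$-fold sumset. Put $\Delta=X-X$. Taking $A=B=X+X$ and $C=X$ in the first fact, and using $h|X|\ge1$, gives
$$h\,|\Delta+\Delta|\le T^2. \tag{1}$$

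## Selecting the Features

### Compressing a Weighted Sum

We need a routine that sparsifies a sum of vectors lying near a small subspace.

**Claim 1.** *Let $a_0,a_1,\dots,a_M$ lie in a real Hilbert space, and let $V$ be a subspace of dimension at most $n$. For $1\le j\le M$ let $\nu_j\ge0$ and $\rho_j\ge\operatorname{dist}(a_j,V)$, and put $S=\sum_j\nu_j\rho_j$. If $r\ge8n+24$, there are $p_j\ge0$, at most $r$ of them nonzero, such that $\sum p_j=\sum\nu_j$ and $E=\sum_j(\nu_j-p_j)a_j$ satisfies*
$$\langle E,a_0\rangle=0,\qquad \|E\|\le128\,S/\sqrt r .$$

*Proof.* Suppose that $q>r$ weights are nonzero. Among them, let $I$ index the $\lceil q/2\rceil$ smallest values of $\nu_j\rho_j$. Each such value is at most $2S/q$, so $\sum_I(\nu_j\rho_j)^2\le2S^2/q$.

Define $G\xi=\sum_I\xi_j\nu_ja_j$ on $\mathbb R^I$. Comparing $G$ with its projection onto $V$ shows that its singular values satisfy $\sum_{i>n}s_i^2\le2S^2/q$. Since $\lfloor q/4\rfloor+1-n\ge q/8$, we get $s_{\lfloor q/4\rfloor+1}\le4S/q$.

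Consider the vectors $\xi$ that are orthogonal to the first $\lfloor q/4\rfloor$ right singular vectors and satisfy
$$\textstyle\sum_I\xi_j\nu_j=\sum_I\xi_j\nu_j\rho_j=\langle G\xi,a_0\rangle=0 .$$
They form a subspace of dimension at least $q/4-3\ge q/8$. A vertex $\xi$ of its intersection with $[-1,1]^I$ has at least $q/8$ coordinates equal to $\pm1$. After a possible sign change, at least $q/16$ of them equal $-1$.

Replace $\nu_j$ by $\nu_j(1+\xi_j)$ on $I$. This preserves nonnegativity, total weight and $S$, and leaves at most $15q/16$ nonzero weights. The sum moves by $G\xi$, which is orthogonal to $a_0$ and has norm at most $4S/\sqrt q$. Repeat until $q\le r$. The total movement is at most $4Sr^{-1/2}\sum_{i\ge0}(15/16)^{i/2}\le128S/\sqrt r$. □

The procedure never uses $V$, only its existence. Claim 1 is a tool of a known type. It is a relative of the compression step of Neumayer, Schäfer, and Ullrich (2026), proved by iterated rounding in the style of Beck and Fiala (1981). Our task is to show that a suitable $V$ exists and that $S$ is small.

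### Selection Algorithm

Let $P$ have finite support $X$ and masses $\pi_x$. For a function $e$ on $\Delta$, let $[e]$ be the $X\times X$ matrix with entries $\sqrt{\pi_x\pi_y}\,e(x-y)$. Then $K=[k]$ and $L(f)=\|[f]-K\|_F^2$. The unit vectors $z_w=(\sqrt{\pi_x}\chi_w(x))_{x\in X}$ satisfy $[\chi_w]=z_wz_w^*$.

The integrals of finitely many functions against $\mu$ are reproduced by a positive measure on finitely many points of its support (Richter 1957). Hence there is a finite *pool* of spectral samples $w_j$ with
$$K=\sum_{j=1}^M\mu_jz_jz_j^*,\qquad z_j=z_{w_j},\quad \mu_j>0,\quad \sum_j\mu_j=1 .$$

**Algorithm 1: Fourier features matching rank $m$**

1. Let $\Pi$ project onto $\min(m,|X|)$ leading eigenvectors of $K$. Put $\Pi^\perp=I-\Pi$, $u_j=\Pi^\perp z_j$ and $\delta_j=\|u_j\|^2$.
2. Put $\sigma=1/(48T)$. Let $\mathcal A=\{j:\|\Pi z_j\|^2\ge\sigma\}$, and let $\mathcal B$ be the remaining indices. Set $\nu_j=\mu_j$ on $\mathcal A$ and $\nu_j=0$ on $\mathcal B$.
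3. Put $K_{\mathcal B}=\sum_{\mathcal B}\mu_jz_jz_j^*$, $g=\|\Pi K_{\mathcal B}\|_F^2$ and $\beta_j=z_j^*K_{\mathcal B}z_j$. Visit $\mathcal B$ in decreasing order of $\beta_j$, raising each $\nu_j$ continuously to $\mu_j$. Stop as soon as $\sum_{\mathcal B}\nu_j\beta_j=3g$.
4. Put $K_0=\sum_j(\mu_j-\nu_j)z_jz_j^*$. Run Claim 1 with $a_j=z_jz_j^*$, $a_0=K_0$, $\rho_j=2\delta_j$ and $r=2^{29}T^2m$.
5. Output $f(t)=\sum_jp_j\cos(w_j^\top t)$.

Given $T$, every step depends only on the Gram matrix of the $z_j$. Forming it costs $O(|X|M(d+M))$. The rest takes a number of arithmetic operations and eigendecompositions polynomial in $M$.

## Approximation Error Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $P$ be finitely supported, or have a bounded density with compact support. For every kernel $k$ and every $m\ge1$, there is an approximation $f$ with at most $CT^2m$ terms, with $p_j\ge0$ and $\sum p_j\le1$, such that*
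$$L(f)\le\eta_m^2 .$$

We have not optimized $C$. Until the last subsection of this section, $P$ is finitely supported and the notation is that of Algorithm 1.

### Balancing the Data

Some data points may be responsible for many rare differences. We down-weight them and recover the lost differences by translation.

**Claim 2.** *There are weights $0\le\alpha_x\le\pi_x$ and an even probability distribution $\gamma$ on $\Delta$ such that the even function*
$$W(t)=\sum_{s+x-y=t}\gamma_s\alpha_x\alpha_y$$
*satisfies, with the convention $0/0=0$,*
$$W(t)\ge\frac h{4T}\quad(t\in\Delta),\qquad \ell_x:=\sum_{s,y}\frac{\gamma_s\alpha_x\alpha_y}{W(s+x-y)}\le2T^2\quad(x\in X). \tag{2}$$

*Proof.* Fix $0<\zeta<1$ and put $b=2|\Delta+\Delta|$. Write $\alpha_x=\pi_xe^{\theta_x}$ with $\theta\in[\log\zeta,0]^X$. Consider a game in which one player chooses $\theta$ to minimize
$$\Phi=\sum_{t\in\Delta+\Delta}\log(\zeta+W(t))-2b\sum_x\pi_x\theta_x,$$
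and the other chooses an even distribution $\gamma$ on $\Delta$ to minimize
$$\Psi=\sum_t\gamma_tW(t)=\|\gamma*\alpha\|_2^2 .$$
Both costs are jointly continuous and convex in their own player's variable, and both strategy sets are compact and convex. Such a game has an equilibrium (Rosen 1965). Fix one.

Define $\ell_x^\zeta$ like $\ell_x$, with $\zeta+W$ in the denominator. Since $\gamma$ and $W$ are even,
$$\partial\Phi/\partial\theta_x=2\ell_x^\zeta-2b\pi_x .$$
If $\theta_x<0$, optimality gives $\ell_x^\zeta\ge b\pi_x$. But
$$\sum_x\ell_x^\zeta=\sum_t\frac{W(t)}{\zeta+W(t)}\le \frac b2 .$$
So these points have total mass at most $1/2$, and $\sum_x\alpha_x\ge1/2$. If $\theta_x>\log\zeta$, optimality and (1) give $\ell_x^\zeta\le b\pi_x\le2T^2$.

For $t\in\Delta$, moving $\gamma$ towards the uniform distribution on $\{t,-t\}$ cannot decrease $\Psi$. The derivative in that direction is $2W(t)-2\Psi$. Since $\gamma*\alpha$ is supported on $\Delta+X$, Cauchy–Schwarz gives
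$$W(t)\ge\Psi\ge\frac{(\sum_x\alpha_x)^2}{|\Delta+X|}\ge\frac h{4T}.$$

Let $\zeta\to0$ along a sequence on which $(\alpha,\gamma)$ converges. The lower bound on $W$ persists. If the limiting $\alpha_x$ is zero, then $\ell_x=0$. Otherwise $\theta_x>\log\zeta$ eventually, and every nonzero term of $\ell_x$ is the limit of the corresponding term of $\ell_x^\zeta$. Hence $\ell_x\le2T^2$. □

The first player performs a kind of matrix scaling (Sinkhorn 1964), and the second computes an equilibrium measure. Passing to a well-behaved part of $X$ is in the spirit of Petridis (2012).

### Squaring the Residual

The vector $z_j$ is at distance $\sqrt{\delta_j}$ from a space of dimension at most $m$. The key step shows that $z_jz_j^*$ is at distance $O(\delta_j)$ from a space of dimension $O(T^2m)$, the same space for all $j$.

**Claim 3.** *There is a complex space $V$ of matrices, with $\dim V\le1600\,T^2m$, such that for every $j$*
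$$\operatorname{dist}(z_jz_j^*-u_ju_j^*,\,V)^2\le\tfrac12\sigma\delta_j^2. \tag{3}$$
*In particular, $\operatorname{dist}(z_jz_j^*,V)\le2\delta_j$.*

*Proof.* Let $H$ be the space of complex functions on the support of $W$, with $\|e\|^2=\sum_tW(t)|e(t)|^2$. For $\gamma_s>0$, let $[e]_s$ have entries $\sqrt{\alpha_x\alpha_y}\,e(s+x-y)$, read as zero when $\alpha_x\alpha_y=0$. Then $\|e\|^2=\sum_s\gamma_s\|[e]_s\|_F^2$.

The matrix $D=\operatorname{diag}(\sqrt{\alpha_x/\pi_x})$ is a contraction. Let $\Lambda$ be the orthogonal projection onto the range of $D\Pi$. It has rank at most $m$, and $\|\Lambda^\perp Dz_j\|^2\le\|Du_j\|^2\le\delta_j$. Define two positive semidefinite forms on $H$:
$$Q(e)=\sum_s\gamma_s\big(\|\Lambda[e]_s\|_F^2+\|[e]_s\Lambda\|_F^2\big),\qquad R(e)=\sum_s\gamma_s\|\Lambda^\perp[e]_s\Lambda^\perp\|_F^2 .$$
They satisfy $\|e\|^2\le Q(e)+R(e)$. Since $[\chi_{w_j}]_s=\chi_{w_j}(s)(Dz_j)(Dz_j)^*$, we also have $R(\chi_{w_j})\le\delta_j^2$.

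Compute the trace of $Q$ in the orthonormal basis $\mathbf 1_t/\sqrt{W(t)}$. The matrix $[\mathbf 1_t]_s$ has at most one nonzero entry in each row and column. Therefore
$$\|\Lambda[\mathbf 1_t]_s\|_F^2=\sum_{x,y:\ s+x-y=t}\Lambda_{xx}\alpha_x\alpha_y ,$$
and similarly for multiplication on the right. By evenness and (2),
$$\operatorname{tr}Q=2\sum_x\Lambda_{xx}\ell_x\le4T^2m .$$
Let $U\subset H$ be spanned by the eigenvectors of $R$ with eigenvalue below $1/2$. On $U$ we have $Q(e)\ge\|e\|^2/2$, so $\dim U\le8T^2m$. Moreover,
$$\operatorname{dist}(\chi_{w_j},U)^2\le2R(\chi_{w_j})\le2\delta_j^2. \tag{4}$$

We now return to the original weights. The support of $W$ contains $\Delta$, so the linear map $Je=[e]-\Pi^\perp[e]\Pi^\perp$ is defined on $H$. We have $\|Je\|_F^2\le\|\Pi[e]\|_F^2+\|[e]\Pi\|_F^2$. The same trace computation and (2) give
$$\|J\|_{\rm HS}^2\le2\sum_x\Pi_{xx}\sum_y\frac{\pi_x\pi_y}{W(x-y)}\le8Tm .$$
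Split the singular value decomposition of $J$ as $J_0+J_1$, where $\|J_1\|^2\le\sigma/4$ and $\operatorname{rank}J_0\le32Tm/\sigma=1536\,T^2m$. Set $V=\operatorname{range}(J_0)+J_1U$. Since $J\chi_{w_j}=z_jz_j^*-u_ju_j^*$, inequality (3) follows from (4). The last assertion follows from $\|u_ju_j^*\|_F=\delta_j$. □

### Samples Aligned with the Leading Eigenspace

Let $\eta_{\mathcal A}=\|\sum_{\mathcal A}\mu_ju_ju_j^*\|_F$, and define $\eta_{\mathcal B}$ likewise. The two matrices are positive semidefinite and add up to $\Pi^\perp K\Pi^\perp$. Hence
$$\eta_{\mathcal A}^2+\eta_{\mathcal B}^2\le\eta_m^2. \tag{5}$$
Claim 1 charges for a trace, whereas the budget (5) is a Frobenius norm. On $\mathcal A$ the two are comparable.

**Claim 4.** $\ \sum_{\mathcal A}\mu_j\delta_j\le80\,T\sqrt m\,\eta_{\mathcal A}$.

*Proof.* Ignore indices with $\delta_j=0$. For the other $j\in\mathcal A$, let $c_j$ be the matrix $(\Pi z_j)u_j^*$ divided by its Frobenius norm. The square of that norm is $\|\Pi z_j\|^2\delta_j\ge\sigma\delta_j^2$.

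Apply the contraction $Y\mapsto\Pi Y\Pi^\perp$ to (3). This gives $\operatorname{dist}(c_j,V')^2\le1/2$, where $V'=\Pi V\Pi^\perp$. On the space of matrices, consider the operator $\Gamma=\sum_{\mathcal A}\mu_j\delta_j\,c_j\langle c_j,\cdot\rangle$ and the projection $P_{V'}$. Then
$$\tfrac12\sum_{\mathcal A}\mu_j\delta_j\le\operatorname{tr}(P_{V'}\Gamma)\le40\,T\sqrt m\,\|\Gamma\|_{\rm HS}.$$
Finally, $\delta_i\delta_j|\langle c_i,c_j\rangle|^2\le|u_i^*u_j|^2$, so
$$\|\Gamma\|_{\rm HS}^2\le\sum_{i,j\in\mathcal A}\mu_i\mu_j|u_i^*u_j|^2=\eta_{\mathcal A}^2. \qquad\square$$

### The Remaining Samples

Discarding all of $\mathcal B$ would cost $\|K_{\mathcal B}\|_F^2\le\eta_{\mathcal B}^2+2g$, which may exceed the budget. Step 3 retains enough weight to recover the excess.

**Claim 5.** *Step 3 reaches its stopping condition, and*
$$\sum_{\mathcal B}\nu_j\le24\,T\sqrt{mg},\qquad \|K_0\|_F^2\le\eta_{\mathcal B}^2-g .$$

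*Proof.* Indices $i,j$ range over $\mathcal B$. Note that $\beta_j=\sum_i\mu_i|z_i^*z_j|^2>0$. We first prove an inequality of large sieve type:
$$\sum_j\frac{\mu_j}{\beta_j}z_jz_j^*\preceq4T\,I. \tag{6}$$
For complex $\xi_j$, put $e=\sum_j\xi_j\chi_{w_j}$, and fix $x_0\in X$. Using $X-x_0\subset\Delta$, then (2), then $\alpha\le\pi$,
$$\Big\|\sum_j\xi_jz_j\Big\|^2\le4T\sum_tW(t)|e(x_0+t)|^2\le4T\sum_s\gamma_s\Big\|\sum_j\xi_j\chi_{w_j}(x_0+s)z_jz_j^*\Big\|_F^2 .$$
Since $2|\xi_i||\xi_j|\le|\xi_i|^2\mu_j/\mu_i+|\xi_j|^2\mu_i/\mu_j$, each squared norm on the right is at most
$$\sum_{i,j}|\xi_i||\xi_j||z_i^*z_j|^2\le\sum_j|\xi_j|^2\beta_j/\mu_j .$$
So the matrix with columns $\sqrt{\mu_j/\beta_j}\,z_j$ has squared operator norm at most $4T$, which is (6).

Next let $0\le\omega_j\le\mu_j$ and $K_\omega=\sum_j\omega_jz_jz_j^*$. By the definition of $\mathcal B$, Cauchy–Schwarz and (6),
$$\begin{aligned}\|\Pi K_\omega\|_F^2&=\sum_j\omega_j(\Pi z_j)^*\Pi K_\omega z_j\le\sqrt\sigma\sum_j\omega_j\|\Pi K_\omega z_j\|\\&\le\sqrt\sigma\Big(\sum_j\omega_j\beta_j\Big)^{1/2}\Big(\sum_j\frac{\mu_j}{\beta_j}\|\Pi K_\omega z_j\|^2\Big)^{1/2}\\&\le\Big(4T\sigma\sum_j\omega_j\beta_j\Big)^{1/2}\|\Pi K_\omega\|_F .\end{aligned}$$
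Thus
$$\|\Pi K_\omega\|_F^2\le\tfrac1{12}\sum_j\omega_j\beta_j. \tag{7}$$
With $\omega=\mu$, this gives $\sum\mu_j\beta_j\ge12g$, so Step 3 stops. Since $0\preceq K_0\preceq K_{\mathcal B}$,
$$\|K_0\|_F^2\le\langle K_0,K_{\mathcal B}\rangle=\|K_{\mathcal B}\|_F^2-3g\le\eta_{\mathcal B}^2-g .$$

If $g=0$, then $\nu=0$ on $\mathcal B$ and we are done. Otherwise let $\beta_*$ be the least $\beta_j$ with $\nu_j>0$. Every index contributing to $K_0$ has $\beta_j\le\beta_*$, so (6) gives $K_0\preceq4T\beta_*I$. Applying (7) with $\omega=\nu$ on $\mathcal B$,
$$\sqrt g\le\|\Pi(K_{\mathcal B}-K_0)\|_F+\|\Pi K_0\|_F\le\tfrac12\sqrt g+4T\beta_*\sqrt m .$$
Hence $\beta_*\ge\sqrt g/(8T\sqrt m)$, and $\sum\nu_j\le3g/\beta_*\le24T\sqrt{mg}$. □

### Completing the Proof

*Proof of Theorem 1.* **Finite support.** Regard complex matrices as a real Hilbert space. The space $V$ has real dimension at most $3200\,T^2m$, so Claim 1 applies in Step 4. By Claims 4 and 5 and Cauchy–Schwarz,
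$$S^2\le4T^2m\,(80\eta_{\mathcal A}+24\sqrt g)^2\le2^{15}T^2m\,(\eta_{\mathcal A}^2+g).$$
The compression error therefore satisfies $\|E\|_F^2\le2^{14}S^2/r\le\eta_{\mathcal A}^2+g$, and it is orthogonal to $K_0$. For $F=\sum p_jz_jz_j^*$ we have $K-F=K_0+E$. By Claim 5 and (5),
$$\|K-F\|_F^2\le(\eta_{\mathcal B}^2-g)+(\eta_{\mathcal A}^2+g)\le\eta_m^2. \tag{8}$$
Since $K$ is real and $[f]=\operatorname{Re}F$, it follows that $L(f)\le\eta_m^2$. Also $\sum p_j=\sum\nu_j\le1$.

**Densities.** Suppose first that $\lambda_{m+1}=0$. Then $\chi_w$ lies in the range of $K$ for $\mu$-almost every $w$, and by continuity for every $w$ in the support of $\mu$. Distinct exponentials are linearly independent on a set of positive volume. So $\mu$ has at most $m$ support points, and $f=k$ works.

Otherwise choose $\zeta>0$ with $\eta_{m+1}+3\zeta<\eta_m$. Let $k'$ be the kernel obtained by conditioning $\mu$ on $\|w\|\le R$. Let $\bar x$ be a nearest point of $\epsilon\mathbb Z^d$ to $x$, and let $\bar P$ be the law of $\bar x$, with support $\bar X$. Take $R$ large and then $\epsilon$ small, so that
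$$\sup|k-k'|\le\zeta/2,\qquad R\epsilon\sqrt d\le\zeta/2 .$$
The masses of $\bar P$ are at most $h\epsilon^d$. The lattice cells centered on $\bar X+\bar X-\bar X$ lie within distance $2\epsilon\sqrt d$ of the compact set $X+X-X$. Hence $\bar P$ has tripling constant at most $2T$ once $\epsilon$ is small.

Apply the finite case to $k'$, $\bar P$ and $m+1$. It gives $f$ with $O(T^2m)$ terms and $\|w_j\|\le R$. Both $f$ and $k'$ are $R$-Lipschitz. Thus $k'(\bar x-\bar y)$ is uniformly within $\zeta$ of $k(x-y)$, and $f(\bar x-\bar y)$ is uniformly within $\zeta$ of $f(x-y)$.

The kernel $k'(\bar x-\bar y)$ on $L^2(P)$ has the same nonzero eigenvalues as $k'$ on $L^2(\bar P)$. Distance to the operators of rank at most $m+1$ is 1-Lipschitz in Hilbert–Schmidt norm. Therefore $\sqrt{L(f)}\le\eta_{m+1}+3\zeta<\eta_m$. □

We record three consequences.

*Toeplitz matrices.* By the Vandermonde decomposition, a real positive semidefinite Toeplitz matrix is a multiple of a kernel matrix on $\{1,\dots,N\}$, where $T<3$. It therefore has a positive semidefinite Toeplitz approximation of rank $O(m)$ that is no worse in Frobenius norm than its best rank-$m$ approximation. This removes the additive term, the factor $1+\epsilon$ and the logarithms from the existence theorem of Kapralov et al. (2023).

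*Random pools.* The proof of (8) applies to the matrix $K'$ of any pool. Algorithm 1 then gives $\sqrt{L(f)}\le\eta_m+2\|K-K'\|_F$. For $M$ Monte Carlo samples, $\mathbb E\|K-K'\|_F^2\le1/M$.

*Sampled data.* An i.i.d. sample has a large tripling constant of its own, but for fixed $k$ and $m$ the constant of its density is what matters. The proof gave either $f=k$ or $L(f)<\eta_m^2$. The empirical versions of both sides converge almost surely, by the laws of large numbers for V-statistics and covariance operators. So, almost surely, $f$ is at least as accurate as the sample's rank-$m$ SVD for all large $N$.

## Lower Bounds

The bounds in this section allow arbitrary spectral samples and arbitrary real weights. The first shows that the order $T^2m$ cannot be improved, even if a constant factor $\kappa$ is conceded in the error.

**Theorem 2.** *Let $k$ vanish at infinity. Let $\kappa\ge1$, and let $m,\ell$ be positive integers with $\ell^2\ge64\kappa$. There is a dataset on a line, with $T\le3\ell$ and $\eta_m>0$, on which every $r$-term $f$ with $L(f)\le\kappa\eta_m^2$ has*
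$$r\ge2^{-13}\kappa^{-2}\ell^2m .$$

*Proof.* Put $n=m\lfloor\ell^2/(32\kappa)\rfloor$, so that $n\ge2m$ and $n\ge m\ell^2/(64\kappa)$. For a function $e$, let $A_e=(e((i-j)v))_{i,j\le n}$. Choose $v\in\mathbb R^d$ so long that the eigenvalues of $A_k$ lie in $(0,2]$.

The dataset consists of $v,2v,\dots,nv$, with each of the first $m$ points repeated $\ell$ times. If $N\ge n$ is its size, then $T\le(\ell/N)3n\le3\ell$. For $m<i\le n$ we have $0<N\lambda_i\le2$, so $0<N^2\eta_m^2\le4n$.

Suppose that $L(f)\le\kappa\eta_m^2$. Counting pairs with multiplicity gives
$$(\ell^2-1)m\,(f(0)-1)^2+\|A_f-A_k\|_F^2\le4\kappa n .$$
The first term forces $f(0)\ge1/2$. The second gives $\|A_f\|_F\le4\sqrt{\kappa n}$. Since $A_f$ has rank at most $2r$,
$$n^2/4\le(\operatorname{tr}A_f)^2\le2r\|A_f\|_F^2\le32\kappa rn .$$
Hence $r\ge n/(128\kappa)$. □

Large tripling is also an obstruction on every individual set. Give a finite set $X$ its uniform distribution. Define the *overhead* $\operatorname{ov}(X)$ as the infimum of all $c$ such that, for every kernel and every $m$, some $f$ with at most $cm$ terms has $L(f)\le\eta_m^2$.

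**Theorem 3.** *Every finite $X\subset\mathbb R^d$ with $|X|\ge2$ satisfies*
$$\frac{T^{1/3}}{3(d+1)}\le\frac{|X-X|}{3(d+1)|X|}\le\operatorname{ov}(X)\le CT^2 .$$

*Proof.* The first inequality is Plünnecke–Ruzsa with $A=X$ and $B=-X$. The last is Theorem 1.

For the middle one, take $m=|X|$, so that $f$ must equal $k$ on $\Delta$. Choose one element $t_i$ from each of the $q=(|\Delta|-1)/2\ge|\Delta|/3$ pairs $\pm t$ of nonzero differences. The functions $1,\cos(w^\top t_1),\dots,\cos(w^\top t_q)$ of $w$ are linearly independent. So the vectors $(k(t_i))_{i\le q}$, over all kernels, form a convex set with nonempty interior in $\mathbb R^q$.

The vectors $(f(t_i))_{i\le q}$ form a smooth image of $\mathbb R^{r(d+1)}$, which has measure zero when $r(d+1)<q$. Some kernel therefore needs $r\ge q/(d+1)$. □

For example, the overhead of a grid $\{1,\dots,n\}^d$ with $n\ge2$ is $2^{\Theta(d)}$ as $d\to\infty$, uniformly in $n$.

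## Fourier Features on Arbitrary Data

Without a bound on $T$, adaptation still improves on the Monte Carlo rate, but it falls polynomially short of the SVD.

**Theorem 4.** *Let $a>1$ and $r\ge2$. For any $k$ and $P$ with $\lambda_i\le ci^{-a}$, some $r$-term $f$ with nonnegative weights satisfies*
$$L(f)\le C_{a,c}\,r^{-a}(\log r)^{a+1}.$$
*Conversely, for the Gaussian kernel on the line there is a $P$, independent of $r$, with $\lambda_i=O(i^{-a})$ on which every $r$-term $f$ has $L(f)\ge c_ar^{-a}$.*

*Proof.* Work with Hilbert–Schmidt operators on $L^2(P)$, where $z_w=\chi_w$ and $K=\int z_wz_w^*\,d\mu$. Constants may depend on $a$ and $c$. Since $f=0$ has loss at most 1, we may assume that $r$ is large.

Let $Q_s$ project onto the complement of the first $2^s-1$ eigenvectors, and put $E_s=Q_s-Q_{s+1}$. Then
$$\int\|Q_sz_w\|^2d\mu=\sum_{i\ge2^s}\lambda_i=O(2^{s(1-a)}).$$
Let $J$ be the largest integer with $16J2^J+24\le r$. Let $V$ be the hyperbolic cross space spanned by all operators $E_sYE_t$ with $s+t<J$. Its complex dimension is at most $J2^J$.

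The component of $z_wz_w^*$ orthogonal to $V$ is $\sum_{s<J}E_sz_wz_w^*Q_{J-s}+Q_Jz_wz_w^*$. Its norm is at most
$$\rho(w)=\sum_{s=0}^J\|Q_sz_w\|\,\|Q_{J-s}z_w\|,$$
and Cauchy–Schwarz gives $\int\rho\,d\mu=O(J2^{J(1-a)/2})$.

Draw an equally weighted pool of $M\ge r^a$ samples from $\mu$. By Markov's inequality, some such pool has squared error at most $3/M$ and mean value of $\rho$ at most $3\int\rho\,d\mu$. Compress it by Claim 1 and take real parts. This yields
$$L(f)=O\big(r^{-a}+J^22^{J(1-a)}/r\big)=O\big(r^{-a}(\log r)^{a+1}\big).$$

For the converse, take $k(t)=e^{-t^2/2}$ and masses $\pi_i\propto i^{-a}$ on the positive integers. By Poisson summation, the Toeplitz matrix $(k(i-j))$ has a positive continuous symbol, with values in some interval $[c_0,C_0]$ with $c_0>0$. Hence $\lambda_i\le C_0\pi_i$.

Put $n=4r$ and $A_e=(e(i-j))_{i,j\le n}$. Since $A_k\succeq c_0I$ and $A_f$ has rank at most $2r$,
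$$n\sum_{|t|<n}(f(t)-k(t))^2\ge\|A_f-A_k\|_F^2\ge2rc_0^2 .$$
Each integer difference $t$ with $|t|<n$ has probability at least $\pi_1\pi_n$. Therefore $L(f)\ge\pi_1\pi_nc_0^2/2\ge c_ar^{-a}$. □

For kernels with $\lambda_i=O(i^{-a})$, the worst-case squared errors compare as follows.

| Method | Data | Squared error |
|---|---|---|
| Monte Carlo features | arbitrary | $r^{-1}$ |
| Optimal Fourier features | arbitrary | $r^{-a}$, up to logarithms |
| Optimal Fourier features | bounded $T$ | $r^{1-2a}$ |
| Truncated SVD | arbitrary | $r^{1-2a}$ |

## Conclusion

Learned Fourier features match the best rank-$m$ approximation of every shift-invariant kernel with $O(T^2m)$ spectral samples, and this order is optimal. In fixed dimension, the overhead on each finite set is polynomially equivalent to its tripling constant. Our absolute constant is far too large for practice, and the guarantee is for Algorithm 1 rather than for gradient descent on the spectral samples. It remains open whether local search attains the same error, and what the exact overhead of a given dataset is within the range of Theorem 3.

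## References

Agrawal, R.; Campbell, T.; Huggins, J. H.; and Broderick, T. 2019. Data-dependent compression of random features for large-scale kernel approximation. In *AISTATS*.

Avron, H.; Kapralov, M.; Musco, C.; Musco, C.; Velingker, A.; and Zandieh, A. 2017. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In *ICML*.

Bach, F. 2017. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research* 18(21).

Beck, J., and Fiala, T. 1981. "Integer-making" theorems. *Discrete Applied Mathematics* 3.

Cloninger, A.; Le Gia, Q. T.; and Mhaskar, H. N. 2026. Spectral bounds for kernel quadrature. arXiv:2609.00553.

Dao, T.; De Sa, C.; and Ré, C. 2017. Gaussian quadrature for kernel features. In *NeurIPS*.

Hayakawa, S.; Oberhauser, H.; and Lyons, T. 2022. Positively weighted kernel quadrature via subsampling. In *NeurIPS*.

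Kapralov, M.; Lawrence, H.; Makarov, M.; Musco, C.; and Sheth, K. 2023. Toeplitz low-rank approximation with sublinear query complexity. In *SODA*.

Li, Y.; Zhang, K.; Wang, J.; and Kumar, S. 2019. Learning adaptive random features. In *AAAI*.

Neumayer, S.; Schäfer, M.; and Ullrich, T. 2026. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

Petridis, G. 2012. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica* 32.

Rahimi, A., and Recht, B. 2008. Random features for large-scale kernel machines. In *NeurIPS*.

Richter, H. 1957. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* 3.

Rosen, J. B. 1965. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica* 33.

Sinkhorn, R. 1964. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics* 35.

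Tao, T., and Vu, V. 2006. *Additive Combinatorics*. Cambridge University Press.

Williams, C. K. I., and Seeger, M. 2001. Using the Nyström method to speed up kernel machines. In *NeurIPS*.
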